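# Line search accuracy and the worst-case iteration count of a hybrid CG algorithm on smooth nonconvex problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Souli, Ziadi, Bencherif-Madani and Khudhur for their hybrid conjugate gradient method CR asserts that $\liminf\|g_k\|=0$. We replace it by an iteration bound that measures the benefit of conjugacy. Suppose that the dimension $n\ge2$ is fixed, the level set is bounded, and the objective has a Lipschitz derivative of order $p\ge4$. Let the steps satisfy a fixed decrease condition and the strong curvature condition with a parameter $\sigma\ge0$ bounded away from $1$. Then CR reaches $\|g_k\|\le\varepsilon$ in
$$O\big((\sigma^4+\varepsilon^{1/p})\,\varepsilon^{-1-(n-2)/p}\log^2(1/\varepsilon)\big)$$
iterations. For $n\le p+1$ and $\sigma\ge\varepsilon^{1/(4p)}$, this is sharp up to the logarithms, and steepest descent under the same line search conditions can need order $\varepsilon^{-1-(n-2)/p}$ iterations. In the plane, with steps to the first stationary point of each ray, CR needs $O(\varepsilon^{-1/2-1/p}\log(1/\varepsilon))$ iterations, whereas steepest descent can need order $\varepsilon^{-1}$.

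*Keywords:* Unconstrained optimization, Hybrid conjugate gradient, Global convergence, Worst-case complexity.

*AMS Subject Classification 2010:* 90C26, 90C30, 90C60.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{P}$$
where $f$ is continuously differentiable and possibly nonconvex. Write $g=\nabla f$. A conjugate gradient (CG) method produces iterates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,$$
and we put $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The strong Wolfe conditions on the step-length are
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\tag{1}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2}$$
The weak Wolfe conditions replace (2) by $g_{k+1}^Td_k\ge\sigma g_k^Td_k$.

The direction $d_k$ combines $-g_k$ with $d_{k-1}$ through a parameter $\beta_k$. Rivaie et al. [11] and Sulaiman et al. [14] proposed, respectively,
$$\beta_k^{RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad \beta_k^{hSM}=\frac{g_k^T(g_k+g_{k-1})}{\|d_{k-1}\|^2}.$$
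The CR method of Souli et al. [12] selects a convex combination of these by a conjugacy condition, and uses the restart test of Powell [10]. Theorem 1 of [12] asserts that $\liminf\|g_k\|=0$ under (1)–(2), if the level set is bounded and $g$ is Lipschitz continuous. It gives no rate, and its proof does not use conjugacy.

More is known for other CG methods. Li, Ni and Zhang [7] treat non-Lipschitz gradients. Chan-Renous-Legoubin and Royer [4], Neumaier, Kimiaei and Azmi [9], and recently Mohammad et al. [8] obtain $O(\varepsilon^{-2})$ bounds for reaching $\|g_k\|\le\varepsilon$ with restarted CG methods. This is also the classical bound for steepest descent. For that method it improves to $o(\varepsilon^{-2})$ on a fixed function [6], and examples with unbounded iterates show that the exponent is essentially sharp even with exact searches [3]. Thus these bounds show no advantage of CG over steepest descent. Neither does the worst-case study of the Polak–Ribière–Polyak and Fletcher–Reeves methods in [5].

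Two other lines of work are related. Bensaid [2] derives faster rates for Armijo-type methods on analytic functions from the Kurdyka–Łojasiewicz inequality, which we do not assume. Zhou, Sugiyama and Suzuki [18] study trapping algorithms under higher-order smoothness in fixed dimension. Our subject is the CR iteration itself, and we make no claim of optimality among all algorithms.

We prove the following.

- The conclusion of [12, Theorem 1] holds under the weak Wolfe conditions for every $C^1$ function that is bounded below (Proposition 1). This is a preliminary step.
- If $n\ge2$, the level set is bounded and $f$ has a Lipschitz derivative of order $p\ge4$, then CR needs at most order $(\sigma^4+\varepsilon^{1/p})\varepsilon^{-1-(n-2)/p}$ iterations, up to logarithms (Theorem 1). The constant depends on $n$, $\delta$ and the problem bounds, but is uniform as $\sigma\to0$.
- If also $n\le p+1$ and $\sigma\ge\varepsilon^{1/(4p)}$, this order is attained, and the worst case of steepest descent is larger by at least order $\sigma^{-4}$, up to logarithms (Theorem 2).

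The geometric tools are Yomdin's estimates for near-critical values [16, 17] and Whitney's extension theorem [13]. The examples combine the arrangement in Whitney's example [15] with zigzag orbits, which are classical for steepest descent [1]. The main new ingredient is Lemma 4. It shows that, for CR, the largest curvature of $f$ limits progress only with weight $\sigma^4$.

Section 2 recalls the algorithm. Section 3 proves descent, convergence and the iteration bound. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2 The algorithm

For $k\ge1$ and $\theta\in[0,1]$, let
$$w_k=d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}g_k,\qquad d_k(\theta)=-g_k+\big((1-\theta)\beta_k^{RMIL}+\theta\beta_k^{hSM}\big)w_k.$$
The function $\theta\mapsto y_{k-1}^Td_k(\theta)$ is affine. The parameter $\theta_k$ of [12] is its root, projected onto $[0,1]$, and $\theta_k=0$ if the function is constant. In all cases,
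$$|y_{k-1}^Td_k(\theta_k)|=\min_{0\le\theta\le1}|y_{k-1}^Td_k(\theta)|.\tag{3}$$

**Algorithm 1** (the CR algorithm [12]).

0. Choose $x_0$ and $\varepsilon>0$. Set $d_0=-g_0$ and $k=0$.
1. Stop if $\|g_k\|\le\varepsilon$. Otherwise find $\alpha_k$ by a line search, set $x_{k+1}=x_k+\alpha_kd_k$, and increase $k$ by one.
2. If $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$, *restart* with $d_k=-g_k$. Otherwise set $d_k=d_k(\theta_k)$. Return to Step 1.

We denote by $N(\varepsilon)$ the first index with $\|g_k\|\le\varepsilon$.

We shall keep $\delta\in(0,1/2)$ fixed and allow $\sigma$ to be small. Since (1)–(2) may have no solution when $\sigma<\delta$, we enlarge the set of allowed steps. A step is called **admissible** if it satisfies (2) and at least one of the following conditions:

- inequality (1) holds;
- $f$ is nonincreasing along the segment from $x_k$ to $x_{k+1}$.

Every strong Wolfe step is admissible. When the level set is bounded, the step to the first stationary point on the search ray exists and is admissible for every $\sigma\ge0$.

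## 3 The sufficient descent condition, the global convergence and the iteration bound

Throughout, we write
$$G_k=\|g_k\|^2,\qquad t_k=\frac{\|d_k\|^2}{G_k},\qquad s_k=\frac{G_k}{\|d_k\|},\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|x_{k+1}-x_k\|,$$
and, for $k\ge1$,
$$\gamma_k=\frac{g_k^Tg_{k-1}}{G_k},\qquad \tau_k=\frac{g_k^Td_{k-1}}{G_{k-1}}.$$

### 3.1 The sufficient descent condition and conjugacy

The first identity below is [12, Lemma 1]. It shows that $s_k=-g_k^Tu_k$ is the rate of descent along $u_k$.

**Lemma 1.** *For any step-lengths, $g_k^Td_k=-G_k$ and $t_k\ge1$. With the convention $g_{-1}=g_0$,*
$$s_k\ge\frac1{\sqrt5}\min\{\|g_k\|,\|g_{k-1}\|\}.\tag{4}$$
*If $k\ge1$ is not a restart, then*
$$t_k-1\le1.44\,\frac{G_k}{\|d_{k-1}\|^2},\qquad \|y_{k-1}\|\ge\|g_{k-1}\|.\tag{5}$$

*Proof.* The case $d_k=-g_k$ is immediate. Otherwise $d_k=-g_k+\beta_kw_k$, where $w_k\perp g_k$ and $\|w_k\|\le\|d_{k-1}\|$. Hence $g_k^Td_k=-G_k$ and
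$$G_k\le\|d_k\|^2\le G_k+\beta_k^2\|d_{k-1}\|^2.$$
Since $|\gamma_k|<0.2$, we have $|\beta_k|\le1.2\,G_k/\|d_{k-1}\|^2$. This gives the first inequality in (5). It also gives
$$s_k^{-2}=t_k/G_k\le G_k^{-1}+1.44\,G_{k-1}^{-1},$$
which implies (4). Finally, $\|y_{k-1}\|^2=(1-2\gamma_k)G_k+G_{k-1}\ge G_{k-1}$. □

Condition (2) now reads $|\tau_{k+1}|\le\sigma$. We say that a non-restart index $k\ge1$ has **type I** if $t_{k-1}-1\le5|\tau_k\gamma_k|$, and **type II** otherwise. A non-restart index that follows a restart has type I, because then $t_{k-1}=1$.

**Lemma 2.** *Let the steps satisfy (2). If $k$ has type I, then*
$$|y_{k-1}^Td_k|\le8\sigma|\gamma_k|G_k,\qquad |\gamma_k|G_k\le7\sigma G_{k-1}.\tag{6}$$
*If $k$ has type II, then*
$$|y_{k-1}^Td_k|\le1.44\,\frac{t_{k-1}-1}{t_{k-1}}\,G_k.\tag{7}$$

*Proof.* We have $y_{k-1}^Tg_k=(1-\gamma_k)G_k$ and $y_{k-1}^Tw_k=(1+\tau_k\gamma_k)G_{k-1}$. Therefore
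$$y_{k-1}^Td_k(0)=(1-\gamma_k)G_k\left(\frac{1+\tau_k\gamma_k}{t_{k-1}}-1\right).\tag{8}$$
By (3),
$$|y_{k-1}^Td_k|\le1.2\,G_k\,\frac{t_{k-1}-1+|\tau_k\gamma_k|}{t_{k-1}}.$$
This proves (7) and the first part of (6).

For the second part, put $z=|g_k^Tg_{k-1}|$. Type I means that $(t_{k-1}-1)G_k\le5|\tau_k|z\le5\sigma z$. Since $\|g_{k-1}+d_{k-1}\|^2=(t_{k-1}-1)G_{k-1}$,
$$z\le|g_k^Td_{k-1}|+\|g_k\|\,\|g_{k-1}+d_{k-1}\|\le\sigma G_{k-1}+\sqrt{5\sigma zG_{k-1}}\le\frac72\sigma G_{k-1}+\frac z2.$$
Thus $z\le7\sigma G_{k-1}$. □

### 3.2 The global convergence

The hypotheses used in [12] are the following.

**Assumption 1.** *The set $\Omega=\{x:f(x)\le f(x_0)\}$ lies in the ball $\|x\|\le K$.*

**Assumption 2.** *The gradient is $L$-Lipschitz on a neighbourhood of $\Omega$.*

The proof in [12] passes from $\alpha_k\ne0$ to $\inf_k\alpha_k>0$ without justification. Inequality (4) and the classical argument of Zoutendijk [19] make that step unnecessary.

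**Proposition 1.** *Let $f$ be $C^1$ and bounded below. Run Algorithm 1 without its stopping test, using weak Wolfe steps with $0<\delta<\sigma<1$, and suppose that no $g_k$ vanishes. Then $\liminf\|g_k\|=0$. Under Assumption 2,*
$$\sum_{k\ge0}\min\{G_k,G_{k-1}\}\le\frac{5L(f_0-\inf f)}{\delta(1-\sigma)}.$$

*Proof.* The Wolfe conditions give
$$f_k-f_{k+1}\ge\delta s_k\ell_k,\qquad \|y_k\|\ge y_k^Tu_k\ge(1-\sigma)s_k.$$
If $\inf_k\|g_k\|>0$, then $\inf_ks_k>0$ by (4), so $\sum\ell_k<\infty$. The iterates then converge and $y_k\to0$, which contradicts the second inequality.

Under Assumption 2 we have $\ell_k\ge(1-\sigma)s_k/L$. Sum the first inequality and use (4). □

### 3.3 The iteration bound

**Assumption 3.** *For an integer $p\ge4$ and some $L\ge1$, the objective agrees near $\Omega$ with a $C^p$ function on $\mathbb R^n$ whose derivatives of orders $1,\dots,p$ have norm at most $L$, and whose $p$-th derivative is $L$-Lipschitz.*

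Under Assumption 1, this holds for some $L$ whenever $f$ is $C^{p+1}$ near $\Omega$: multiply $f$ by a cut-off function. The iterates and the monotone search segments lie in $\Omega$. In the proofs we may therefore replace $f$ by the function in Assumption 3, retaining only that $\|x_k\|\le K$.

In this subsection $n\ge2$, Assumptions 1 and 3 hold, $0<\varepsilon\le1/2$, and the steps are admissible with $0\le\sigma\le\bar\sigma<1$. The letters $c,C$ denote positive constants that depend only on $n,p,K,L,\delta,\bar\sigma$ and may change from line to line. We write $\lambda_1(x)\ge\lambda_2(x)$ for the two largest singular values of $\nabla^2f(x)$.

We shall use the error bound of the trapezoidal rule,
$$\Big|f(x')-f(x)-\tfrac12\big(g(x)+g(x')\big)^T(x'-x)\Big|\le\frac L{12}\|x'-x\|^3.\tag{9}$$

**Lemma 3.** *Every step satisfies $f_k-f_{k+1}\ge c\,s_k\min\{\ell_k,\sqrt{s_k}\}$. In particular, $N(\varepsilon)\le C\varepsilon^{-2}$.*

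*Proof.* The first assertion is clear under (1). For a monotone step, put $r=\min\{\ell_k,\sqrt{s_k/L}\}$. The derivative of $f$ along $u_k$ at $x_k+ru_k$ is nonpositive, so (9) gives
$$f_k-f_{k+1}\ge f_k-f(x_k+ru_k)\ge \frac{rs_k}2-\frac{Lr^3}{12}\ge\frac5{12}rs_k.$$
Since $\ell_k\ge(1-\bar\sigma)s_k/L$ and $s_k\le L$, each decrease is at least $cs_k^2$. For $k<N(\varepsilon)$ this is at least $c\varepsilon^2$, by (4). The total decrease is at most $2KL$. □

The next lemma is where conjugacy enters.

**Lemma 4.** *There is a constant $C_0$ such that every set $\{i,\dots,i+M-1\}$ of $M=\lceil C_0\log(1/\varepsilon)\rceil$ indices smaller than $N(\varepsilon)$ contains an index $j$ with*
$$f_i-f_{i+M-1}\ge c\,\frac{\|g_j\|^2}{E_j},\qquad E_j:=\sigma^4\lambda_1(x_j)+\lambda_2(x_j)+\|g_j\|^{1/2}.\tag{10}$$

*Proof.* The gradient norms lie in $(\varepsilon,L]$, so they cannot double more than $C\log(1/\varepsilon)$ times in succession. After discarding at most that many initial indices, the first remaining index $i'$ satisfies $\|g_{i'}\|\le2\|g_{i'-1}\|$.

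Let $j$ minimize $\|g_k\|$ over the remaining indices, and put $\eta=\|g_j\|$, $E=E_j$ and $I=\{i',\dots,i+M-2\}$. By (4), $s_k\ge\eta/5$ for $k\in I$.

Suppose that $f_i-f_{i+M-1}\le\kappa\eta^2/E$. We show that, if $\kappa$ is a sufficiently small constant, then $|I|\le C\log(1/\varepsilon)$. This is impossible for large $C_0$, and the lemma follows. Below, $c$ and $C$ do not depend on $\kappa$ or $C_0$, and $o(1)$ denotes a quantity that tends to zero with $\kappa$, uniformly in $\varepsilon$, $\sigma$, $M$ and the run.

*Step 1: reduction to a Hessian of rank one.* Since $E\ge\sqrt\eta$, each decrease is at most $\kappa\eta^{3/2}$. For small $\kappa$, the minimum in Lemma 3 is therefore $\ell_k$ for all $k\in I$. Hence
$$\sum_{k\in I}s_k\ell_k\le C\kappa\frac{\eta^2}E,\qquad \sum_{k\in I}\ell_k\le\sqrt\eta.\tag{11}$$
Let $\lambda$ be an eigenvalue of $\nabla^2f(x_j)$ of largest modulus, with unit eigenvector $v$. Write $y_k=\ell_kH_ku_k$, where $H_k$ is the mean Hessian on $[x_k,x_{k+1}]$. By (11),
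$$\|H_k-\lambda vv^T\|\le\lambda_2(x_j)+L\sqrt\eta\le LE\qquad(k\in I).\tag{12}$$
On the other hand, (2) and (11) give
$$u_k^TH_ku_k=(1+\tau_{k+1})\frac{s_k}{\ell_k}\ge c\,\frac{s_k^2E}{\kappa\eta^2}.$$
Since $s_k\ge\eta/5$, comparison with (12) shows that $\lambda>0$ for small $\kappa$. It also shows that the numbers
$$\omega_k=\sqrt\lambda\,|v^Tu_k|,\qquad q_k=\omega_k/s_k$$
satisfy
$$q_k\ge\frac c\eta\sqrt{\frac E\kappa},\qquad E\le C\kappa\,\omega_k^2\qquad(k\in I).\tag{13}$$
In particular $\sigma^4\le E/\lambda\le E/\omega_k^2$, so $\sigma=o(1)$.

By (12) and (13), for $k,m\in I$,
$$|y_k^Tu_m|=(1+o(1))\,\ell_k\omega_k\omega_m,\qquad \|y_k\|=(1+o(1))\,\ell_k\omega_k\sqrt\lambda.$$
Taking $m=k$ gives $\ell_k\omega_k=(1+o(1))/q_k$. Thus, whenever the indices of the $q$'s involved belong to $I$,
$$\|y_k\|=(1+o(1))\frac{\sqrt\lambda}{q_k},\qquad \frac{q_k}{q_{k-1}}=(1+o(1))\frac{|y_{k-1}^Td_k|}{G_k}.\tag{14}$$

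*Step 2: no interior index of $I$ has type I.* Let $k$ have type I, with $k-1,k\in I$. By (5) and (14), $q_{k-1}\le2\sqrt\lambda/\|g_{k-1}\|$. By (6) and (14), $q_k\le C\sigma|\gamma_k|q_{k-1}$. Using first $|\gamma_k|<0.2$, and then the second part of (6) together with $\sigma^2\sqrt\lambda\le\sqrt E$, we obtain
$$q_k\le\frac{C\sigma\sqrt\lambda}{\|g_{k-1}\|},\qquad q_k\le\frac{C\sqrt E\,\|g_{k-1}\|}{G_k}.\tag{15}$$
The second bound, (13) and $\eta\le\|g_k\|$ imply
$$\|g_k\|\le C\sqrt\kappa\,\|g_{k-1}\|\le\|g_{k-1}\|.\tag{16}$$

Now suppose that also $k+1\in I$. The first bound in (15), together with (14) and (16), gives $\|g_k\|\le C\sigma\|y_k\|$. Since $\sigma=o(1)$, it follows that $\|g_{k+1}\|>5\|g_k\|$. Thus $k+1$ is not a restart. It does not have type I either, because (16) would then apply to it. So it has type II, and (7), (14), (5) and (15) yield
$$q_{k+1}\le2(t_k-1)q_k\le3\frac{G_k}{G_{k-1}}q_k\le\frac{C\sqrt E}{\|g_{k-1}\|}\le\frac{C\sqrt E}\eta.$$
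This contradicts (13) for small $\kappa$.

*Step 3: the length of $I$.* A type II index cannot follow a restart. By Step 2, the interior of $I$ therefore consists of a run of type II indices followed by a run of restarts. Either run may be empty.

If $k-1$ and $k$ are restarts, then $0.2\,G_k\le|g_k^Tg_{k-1}|\le\sigma G_{k-1}$, so $G_k\le G_{k-1}/2$. The second run thus has length at most $C\log(1/\varepsilon)$.

On the first run, put $V_k=q_k^2/\|d_{k-1}\|^2$. Let $k-1$ and $k$ belong to this run, and write $t=t_{k-1}>1$. By (7), (14) and (5),
$$\frac{q_k}{q_{k-1}}\le(1.44+o(1))\frac{t-1}t,\qquad \frac{\|d_{k-2}\|^2}{\|d_{k-1}\|^2}\le\frac{1.44}{t(t-1)}.$$
Since $(t-1)/t^3\le4/27$,
$$\frac{V_k}{V_{k-1}}\le\frac4{27}\,(1.44^3+o(1))\le\frac12.$$
For $k\in I$ we have $c\le q_k^2\le25L/\varepsilon^2$ and $\varepsilon\le\|d_k\|\le5L^2/\varepsilon$. Hence $c\varepsilon^2\le V_k\le C\varepsilon^{-4}$, and the first run also has length at most $C\log(1/\varepsilon)$. □

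To count how often (10) can occur, we use two published facts.

**(Y1)** ([16]; [17, Chapter 1]) If $Q$ is a polynomial of degree at most $p$ on $\mathbb R^n$, $B$ is a ball of radius $h$ and $\eta>0$, then $Q(\{x\in B:\|\nabla Q(x)\|\le\eta\})$ is covered by $C(n,p)$ intervals of length $\eta h$.

**(Y2)** ([17, Chapter 5]) The intersection of a semialgebraic set of dimension at most $d$ with a ball of radius $\rho$ is covered by $C(1+\rho/r)^d$ balls of radius $r$. Here $C$ depends only on $n$ and on the number and degrees of the defining polynomials.

For $0<\eta\le L$ and $i\in\{1,2\}$, put
$$h=(\eta/L)^{1/p},\qquad S=\{x:\|x\|\le K,\ \|g(x)\|\le\eta\},\qquad S_i(\lambda)=\{x\in S:\lambda_i(x)\ge\lambda\}.$$
Since $p\ge4$ and $h\le1$, we have $\sqrt\eta\le Ch^2\le Ch$.

**Lemma 5.** *There is a constant $A\ge1$ with the following properties.*

*(a) The set $f(S)$ is covered by $Ch^{-n}$ intervals of length $\eta h$.*

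*(b) If $A\sqrt\eta\le\lambda\le L$, then $f(S_i(\lambda))$ is covered by $C\lambda^{-i/2}h^{i-n}$ intervals of length $\eta h$.*

*(c) If $n=2$ and $A\sqrt\eta\le\lambda\le L$, then $f(S_2(\lambda))$ is covered by $C/\lambda$ intervals of length $\eta^2/\lambda$.*

*Proof.* On a ball $B$ of radius $h$, the Taylor polynomial $Q$ of $f$ of degree $p$ satisfies $|f-Q|\le\eta h$ and $\|g-\nabla Q\|\le\eta$. By (Y1), $f(S\cap B)$ is covered by $C$ intervals of length $\eta h$. This proves (a). For (b), it suffices to cover $S_i(\lambda)$ by $C\lambda^{-i/2}h^{i-n}$ balls of radius $h$.

Let $a\le L^{-1/2}$ be a small constant, and put
$$A=a^{-2},\qquad \rho=a\sqrt\lambda,\qquad r=\frac\lambda{4L}.$$
Then $\eta\le\rho^4$ and $\rho\le1$. Until $a$ is fixed, all constants are independent of it.

Cover $\{\|x\|\le K\}$ by $C\rho^{-n}$ balls of radius $\rho$. On one such ball $B$, let $P$ be the Taylor polynomial of $g$ of degree three. For $x\in S_i(\lambda)\cap B$ and small $a$,
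$$\|P(x)\|\le Ca^4\lambda^2,\qquad \|DP(x)-\nabla^2f(x)\|\le C\rho^3\le\lambda/2.$$
Also $\|D^2P\|\le C$ within distance $1$ of $B$.

Choose an $i\times i$ submatrix of $DP(x)$ whose determinant has largest modulus. This modulus is at least $c$ times the product of the $i$ largest singular values of $DP(x)$. Since $i\le2$, the least singular value of the submatrix is at least $c\lambda$. Let $\tilde P$ consist of the $i$ components of $P$ given by its rows, and vary only the variables given by its columns.

By the inverse function theorem and the bound on $D^2P$, the submatrix stays invertible on a ball of radius $c\lambda\le r$ about $x$. Moreover, the image of this ball under $\tilde P$ contains a ball of radius $c\lambda^2$ about $\tilde P(x)$. Fix $a$ so small that the latter ball contains $0$. Then $x$ lies within distance $r$ of
$$\{\tilde P=0,\ \operatorname{rank}D\tilde P=i\}.$$
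This set is semialgebraic of dimension at most $n-i$, and there are at most $n^2$ choices of $\tilde P$ for each $B$. By (Y2), for every $r'\ge r$,
$$S_i(\lambda)\ \text{ is covered by }\ C\rho^{-n}(1+\rho/r')^{n-i}\ \text{ balls of radius }r'.\tag{17}$$

If $h>\rho$, then (b) follows from (a). If $r\le h\le\rho$, it follows from (17) with $r'=h$. For the remaining case $h<r$, and for (c), take $r'=r$. Since $r\le C\rho$, this gives $C\lambda^{-i/2}r^{i-n}$ balls of radius $r$.

Fix one of these balls, and a point $\bar x\in S_i(\lambda)$ in it. On the ball, $\|\nabla^2f-\nabla^2f(\bar x)\|\le\lambda/2$. For $x,x'\in S_i(\lambda)$ in the ball, write $x-x'=z'+z''$. Here $z'$ is the orthogonal projection onto the span of $i$ eigenvectors of $\nabla^2f(\bar x)$ with eigenvalues of largest modulus. Then
$$\lambda\|z'\|\le\|\nabla^2f(\bar x)(x-x')\|\le2\eta+\tfrac\lambda2(\|z'\|+\|z''\|),$$
so $\|z'\|\le4\eta/\lambda+\|z''\|$.

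We have $\eta/\lambda\le\sqrt\eta\le Ch$. When $h<r$, subdividing the complementary $n-i$ coordinates therefore covers this part of $S_i(\lambda)$ by $C(r/h)^{n-i}$ balls of radius $h$. This completes (b).

If $n=i=2$, then $z''=0$ and $\|x-x'\|\le4\eta/\lambda\le4\sqrt\eta$. By (9), $|f(x)-f(x')|\le C\eta^2/\lambda$. There are at most $C/\lambda$ balls, which proves (c). □

We can now prove the main result.

**Theorem 1.** *Let $n\ge2$, and let Assumptions 1 and 3 hold. Run Algorithm 1 with admissible steps, where $0\le\sigma\le\bar\sigma<1$. Then, for $0<\varepsilon\le1/2$,*
$$N(\varepsilon)\le C\min\Big\{\varepsilon^{-2},\ \big(\sigma^4+\varepsilon^{1/p}\big)\,\varepsilon^{-1-\frac{n-2}p}\log^2\frac1\varepsilon\Big\}.\tag{18}$$
*If $n=2$, then also*
$$N(\varepsilon)\le C\big(\sigma^4\varepsilon^{-1}+\varepsilon^{-\frac12-\frac1p}\big)\log\frac1\varepsilon.\tag{19}$$
*The constant $C$ depends only on $n,p,K,L,\delta$ and $\bar\sigma$.*

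*Proof.* The bound $C\varepsilon^{-2}$ is in Lemma 3. Divide $\{0,\dots,N(\varepsilon)-1\}$ into windows of $M$ consecutive indices, leaving fewer than $M$ indices over. In each window mark an index $j$ given by Lemma 4.

The value intervals $[f_{i+M-1},f_i]$ of the windows are disjoint. Each contains its marked value $f_j$ and has length at least $c\|g_j\|^2/E_j$. We use repeatedly that an interval of length $b$ meets at most $2+b/\Delta$ disjoint intervals of length at least $\Delta$.

Fix $\eta\in\{L,L/2,L/4,\dots\}$ with $\eta>\varepsilon$, and count the windows with $\eta/2<\|g_j\|\le\eta$.

First consider those with $E_j\le3A\sqrt\eta$. Their value intervals have length at least $c\eta^{3/2}$. By Lemma 5(a), their number is at most
$$Ch^{-n}(1+h\eta^{-1/2})\le Ch^{1-n}\eta^{-1/2}\le Ch^{3-n}\eta^{-1}.\tag{20}$$

In every other window, one of $\sigma^4\lambda_1(x_j)$ and $\lambda_2(x_j)$ is at least $E_j/3>A\sqrt\eta$. Group these windows according to the interval $[\lambda,2\lambda)$ containing the relevant singular value, where $\lambda\le L$ ranges over $A\sqrt\eta,\,2A\sqrt\eta,\,4A\sqrt\eta,\dots$

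Suppose that $\sigma^4\lambda_1(x_j)\ge E_j/3$. Then $E_j\le6\sigma^4\lambda$ and $\sigma^4\lambda h/\eta\ge c$. By Lemma 5(b), the number of such windows is at most
$$C\sum_\lambda\lambda^{-1/2}h^{1-n}\,\frac{\sigma^4\lambda h}\eta\le C\sigma^4h^{2-n}\eta^{-1}.\tag{21}$$

Suppose that $\lambda_2(x_j)\ge E_j/3$. Then $E_j\le6\lambda$ and $\lambda h/\eta\ge c$. The number of such windows is at most
$$C\sum_\lambda\lambda^{-1}h^{2-n}\,\frac{\lambda h}\eta\le Ch^{3-n}\eta^{-1}\log\frac1\varepsilon.\tag{22}$$

Substitute $h=(\eta/L)^{1/p}$ in (20)–(22). All resulting powers of $\eta$ are negative, so the sums over $\eta>\varepsilon$ are geometric. Multiplying by $M$ and adding the leftover indices gives (18).

For $n=2$, Lemma 5(c) replaces (22) by $C\sum_\lambda\lambda^{-1}\le C\eta^{-1/2}$. Together with (21) and the bound $Ch^{-1}\eta^{-1/2}$ from (20), this gives (19). □

## 4 Worst-case examples

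We now show that the power $\sigma^4$ is exact, and that steepest descent ($d_k=-g_k$ for all $k$) has no such factor. In this section, constants depend only on $n$, $p$ and $\delta\in(0,1/2)$. As usual in worst-case analysis, the function depends on $\varepsilon$ and $\sigma$, and we choose the steps among those satisfying (1)–(2).

Both methods and conditions (1)–(2) are invariant under isometries, under dilations of $x$, and under multiplication of $f$ by a positive number. The building block is the valley
$$\phi(Y,Z)=-Y+\tfrac12Z^2,\qquad \nabla\phi=(-1,Z).$$

**Lemma 6.** *Let $0<\sigma<1$ and let $R\ge1$ be an integer. Each of CR and steepest descent has a run on $\phi$ of at least $R$ steps satisfying (1)–(2), which starts at $(0,1)$ and ends on the line $Z=0$. For CR, the last index is a restart and all iterates satisfy $|Y|+Z^2\le CR\sigma^{-4}$. For steepest descent, they satisfy $|Y|+Z^2\le C(R+\sigma^{-2})$.*

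*Proof.* Put $\mu=c_0\sigma$, where $c_0\le1-2\delta$ is a small constant.

Along a descent direction $d=(a,b)$ with $b\ne0$, a step is determined by the new ordinate $Z'$. The old and new gradients $g,g'$ satisfy $g'^Td-g^Td=\alpha b^2$. If $|g'^Td|\le\mu|g^Td|$, then $\alpha>0$ and the decrease is at least $\frac12(1-\mu)\alpha|g^Td|$, so (1)–(2) hold. The exact step has $Z'=a/b$ and changes $Y$ by $Z'(Z'-Z)$.

*The CR method.* We describe four steps from $Z_0=1$, $d_0=(1,-1)$. Here $o(1)$ refers to $\mu\to0$.

Take $Z_1=-1-\mu$. Then $\tau_1=\mu/2$, $G_1=2+2\mu+\mu^2$ and $\gamma_1=-\mu/G_1$, so there is no restart. By (8),
$$y_0^Td_1(0)=-\frac{(G_1+\mu)\mu^2}{2G_1}<0.$$
Since $\beta_1^{hSM}<\beta_1^{RMIL}$ and $y_0^Tw_1>0$, (3) gives $\theta_1=0$. Write $d_1=(a,b)$. From $y_0=(0,-2-\mu)$ and $g_1^Td_1=-G_1$ we get
$$b=(\tfrac14+o(1))\mu^2,\qquad a=2+o(1).$$

Take the exact step, to $Z_2=W:=a/b=(8+o(1))\mu^{-2}$. Then $\gamma_2=O(1/W)$, so there is no restart. We have $w_2=d_1$, and both $\beta_2^{RMIL}$ and $\beta_2^{hSM}$ equal $(\frac14+o(1))W^2$. Hence
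$$d_2=\big((\tfrac12+o(1))W^2,\ -(\tfrac12+o(1))W\big).$$

Take the exact step again, to $Z_3=-(1+o(1))W$. Now $\gamma_3=-1+o(1)$, and the method restarts.

Finally, take either $Z_4=1$ or $Z_4=0$. In both cases
$$|\tau_4|=\frac{|1+Z_3Z_4|}{1+Z_3^2}=O(\mu^2),\qquad |\gamma_4|\ge1.$$
So the step is allowed, and the method restarts.

Each of the four steps changes $Y$ by $O(W^2)=O(\mu^{-4})$. Repeat the cycle $R$ times, choosing $Z_4=0$ only in the last one.

*Steepest descent.* A step from $Z$ to $Z'$ is allowed if $|1+ZZ'|\le\mu(1+Z^2)$, and it changes $Y$ by $1-Z'/Z$. First make $2R$ exact steps between $Z=1$ and $Z=-1$. Then use the ordinates
$$1,\ -(1+\mu),\ (1+\mu)^{-1},\ -(1+\mu)^2,\ (1+\mu)^{-2},\ \dots$$
until $Z^2\ge1/\mu$, and finish with $Z'=0$. All these steps are allowed. Summing a geometric series shows that this final phase changes $Y$ by $O(\mu^{-2})$. □

We also need a special case of Whitney's extension theorem [13, Chapter VI, Theorem 4].

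**(W)** Let $X\subset\mathbb R^n$ be finite, and let an affine function $T_x$ be given for each $x\in X$. Suppose that $|T_x(x)|\le B$, $\|\nabla T_x\|\le B$, and
$$|T_x(x)-T_{x'}(x)|\le B\|x-x'\|^{p+1},\qquad \|\nabla T_x-\nabla T_{x'}\|\le B\|x-x'\|^p$$
for all $x,x'\in X$. Then there is a $C^p$ function $F$ on $\mathbb R^n$ with $F(x)=T_x(x)$ and $\nabla F(x)=\nabla T_x$ on $X$. Its derivatives of orders $0,\dots,p$, and the Lipschitz constant of $D^pF$, are bounded by $C(n,p)B$.

**Theorem 2.** *Let $p\ge4$, $2\le n\le p+1$ and $0<\delta<1/2$. There are $K,L,c>0$ with the following property. For $0<\varepsilon\le1/2$ and $\varepsilon^{1/8}\le\sigma<1$, each of the two methods has a run with steps satisfying (1)–(2), on a problem satisfying Assumptions 1 and 3, such that*
$$N(\varepsilon)\ge c\,\sigma^4\varepsilon^{-1-\frac{n-2}p}\quad\text{for CR},\qquad N(\varepsilon)\ge c\,\varepsilon^{-1-\frac{n-2}p}\quad\text{for steepest descent}.$$
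*For $n=2$, the bound for steepest descent also holds with steps to the first stationary point of each ray.*

*Proof.* We construct a run with $\|g_k\|\ge\varepsilon$ on a function $F(x)+\frac12(e_n^Tx)^2$. The iterates will lie in a fixed ball, and $F$ will have uniform $C^{p,1}$ bounds on the ball of twice the radius.

This suffices. Multiply the function by a fixed cut-off equal to $1$ on the smaller ball. Add a fixed smooth nonnegative function that vanishes there and equals $\|x\|$ far away. Finally multiply by $2$. Assumptions 1 and 3 then hold with fixed $K$ and $L$, and all gradient norms along the run exceed $\varepsilon$.

We call a run of Lemma 6, dilated by $\varepsilon$ and placed parallel to the $(e_1,e_n)$-plane, a *block*. Up to translation, it is a run on $-\varepsilon e_1^Tx+\frac12(e_n^Tx)^2$.

For $n=2$, use one block, with $R=\lceil\sigma^4/\varepsilon\rceil$ for CR and $R=\lceil1/\varepsilon\rceil$ for steepest descent. Keeping only the $2R$ exact steps of the latter proves the last assertion.

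Now let $m=n-1\in[2,p]$ and $h=\varepsilon^{1/p}$. Note that $\varepsilon\sigma^{-4}\le\sqrt\varepsilon\le h$. Take $R=\lceil\sigma^4h/\varepsilon\rceil$ for CR and $R=\lceil h/\varepsilon\rceil$ for steepest descent. In both cases $|Y|+Z^2\le Ch/\varepsilon$. Hence a block lies within distance $H=C_1h$ of its first point, for a constant $C_1\ge1$, and the function varies by at most $C\varepsilon h$ on it.

*Step 1: placing the blocks.* Let $J=\lceil\log_2(1/h)\rceil$. For $0\le i<J$, put
$$\Delta_i=100H\,2^{mi/(p+1)},\qquad r_i=\Delta_i+\sum_{i'<i}r_{i'}.$$
Since $m<p+1$,
$$r_i\le\sum_{i'\le i}r_{i'}=\sum_{i'\le i}2^{i-i'}\Delta_{i'}\le Ch2^i.$$
The $2^{mJ}$ *centres*
$$\sum_{i<J}\sum_{l=1}^mb_{il}\,r_ie_l,\qquad b_{il}\in\{0,1\},$$
therefore lie in a fixed ball. List them as $\xi_0,\xi_1,\dots$ in reflected Gray code order, with bits of lower level $i$ changing faster. Consecutive centres differ by a single vector $\pm r_ie_l$.

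Suppose that $i$ is the highest level at which two centres differ. Their distance is then at least $\Delta_i$. Both belong to a string of $2^{m(i+1)}$ consecutive centres, within which the bits of level $i'\le i$ change at most $2^{m(i+1-i')}$ times. As $m\ge2$, the total length of the jumps in this string is at most
$$\sum_{i'\le i}2^{m(i+1-i')}r_{i'}\le Ch2^{mi}.\tag{23}$$

For $\nu\ge-1$, put $\zeta_\nu=0$ if $\nu$ is even and $\zeta_\nu=\varepsilon$ if $\nu$ is odd. Block $\nu$ starts at $\xi_\nu+\zeta_{\nu-1}e_n$ and is a run on
$$\text{const}-\varepsilon e_1^Tx+\tfrac12(e_n^Tx-\zeta_\nu)^2,\tag{24}$$
with $Z$ reflected when necessary. It ends at height $e_n^Tx=\zeta_\nu$, with gradient $-\varepsilon e_1$ and direction $\varepsilon e_1$.

*Step 2: joining the blocks.* Write $\xi=\xi_\nu$ and $\xi'=\xi_{\nu+1}$. Let $U=H$ for even $\nu$ and $U=4H$ for odd $\nu$. Join the end of block $\nu$ to the start of block $\nu+1$ by the polygon at height $\zeta_\nu$ with corners above
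$$\xi+2Ue_1,\quad \xi+U(2e_1+2e_2),\quad \xi'+U(2e_1+2e_2),\quad \xi'+U(2e_1+3e_2),\quad \xi'+3Ue_2.$$
Omit the second and third corners if $\xi'-\xi$ is parallel to $e_2$. The polygon leaves along $e_1$, turns only through right angles, and arrives along $-e_2$. All corners of all polygons are at distance at least $H$ from one another and from the blocks.

At a corner with outgoing unit direction $u'$, prescribe the gradient $-\varepsilon u'$. At the start of the next block, the gradient is $\varepsilon(-e_1\pm e_n)$. Each of these gradients is orthogonal to the incoming direction. Thus steepest descent follows the polygon, and (2) holds.

For CR, insert three more iterates before each corner $P$. Let $u$ and $u'$ be the incoming and outgoing unit directions, and let $a=H/10$. Use the following data.

| Iterate | $-g/\varepsilon$ | Restart | $d/\varepsilon$ |
|---|---|---|---|
| $P-3au$ | $u'$ | no | $u+u'$ |
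| $P-2au+au'$ | $(u-u')/\sqrt2$ | yes | $(u-u')/\sqrt2$ |
| $P-au$ | $(u+u')/\sqrt2$ | no | $\sqrt2\,u$ |
| $P$ | $u'$ | yes | $u'$ |

Each gradient is orthogonal to the preceding direction. In the first and third rows, $\gamma_k=0$ and $\beta_k^{RMIL}=\beta_k^{hSM}=1$. In the other two rows, $|\gamma_k|=1/\sqrt2$. Hence the last column is the direction produced by Algorithm 1.

Insert the first three rows also before the starting point $P$ of block $\nu+1$, with $u=-e_2$ and $u'=e_1$. At that point $|\gamma_k|=1/(2\sqrt2)>0.2$, so the block begins with a restart, as required.

Set $f_0=0$. On each joining step prescribe $f_{k+1}=f_k+g_k^T(x_{k+1}-x_k)$, which implies (1). Choose the constants in (24) to match these values.

*Step 3: interpolation.* To each iterate $x$, with prescribed value $f_x$ and gradient $g_x$, assign the affine function $T_x$ defined by
$$T_x(x)=f_x-\tfrac12(e_n^Tx)^2,\qquad \nabla T_x=g_x-(e_n^Tx)e_n.$$
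Then $\|\nabla T_x\|\le2\varepsilon$ and $(e_n^Tx)^2\le C\varepsilon h$. By (24), $T_x$ is the same function for all $x$ in one block.

Let $x\ne x'$ be iterates that do not lie in a common block, and put $D=\|x-x'\|$. By construction $D\ge H/10$, so $\varepsilon\le CD^p$. The two compatibility conditions of (W) therefore follow once we show that $|f_x-f_{x'}|\le CD^{p+1}$.

Every iterate is within $16H$ of a unique centre. If $x$ and $x'$ have the same centre, then
$$|f_x-f_{x'}|\le C\varepsilon h\le CD^{p+1}.$$
Otherwise, let $i$ be the highest level at which their centres differ. Then $D\ge\Delta_i-32H\ge\Delta_i/2$, and (23) gives
$$|f_x-f_{x'}|\le C\varepsilon h\,2^{mi}\le C\Delta_i^{p+1}\le CD^{p+1}.$$
These estimates also bound the values uniformly. Thus (W) provides $F$, and the prescribed sequence is a run on $F(x)+\frac12(e_n^Tx)^2$.

The run has at least $2^{mJ}R\ge h^{1-n}R$ steps, which gives both lower bounds. □

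## 5 Conclusion

For the unmodified CR directions, we have replaced the assertion $\liminf\|g_k\|=0$ by an iteration bound that is explicit in the accuracy of the line search. Under Assumptions 1 and 3, with $K$ and $L$ large enough, $2\le n\le p+1$ and $\varepsilon^{1/(4p)}\le\sigma\le\bar\sigma$, the worst-case count has order $\sigma^4\varepsilon^{-1-(n-2)/p}$, up to a factor $\log^2(1/\varepsilon)$.

At $\sigma=\varepsilon^{1/(4p)}$, the exponent of CR is therefore $1+(n-3)/p$, while that of steepest descent is at least $1+(n-2)/p$. In the plane, with steps to the first stationary point, the exponents are at most $1/2+1/p$ and at least $1$, respectively.

The constants depend on $n$, so these are results in fixed dimension. They count iterations and not the work inside the line search. For $n\ge3$ and $\sigma$ much smaller than $\varepsilon^{1/(4p)}$, the upper bound (18) remains valid, but we have not proved that it is attained.
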